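# Learning Caution from Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study exponential learning in finite games whose payoffs are perturbed by noise. It is known that iteratively strictly dominated strategies become extinct at every noise level, just as they do without noise. We show that nondegenerate noise eliminates more. Delete weakly dominated strategies once, delete strictly dominated strategies repeatedly, close what remains under best replies, and start over. Every strategy lost in this way becomes extinct almost surely, from every interior initial condition and at every noise level. This is false without noise. For time-varying noise intensities, we find necessary and sufficient conditions for the same statement to hold with $k$ consecutive rounds of weak dominance. The largest such $k$, if there is one, is always $0$, $1$ or $\infty$. As an application, noisy learners converge almost surely to the subgame perfect equilibrium of the ultimatum game.**

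## I. Introduction

A recurring theme of evolutionary game theory is that selection can do the work of reasoning. Its clearest instance is the theorem of Samuelson and Zhang [1] that the replicator dynamics remove every iteratively strictly dominated strategy. These dynamics also describe *exponential learning*, in which a player weights each strategy by the exponential of its cumulative payoff [2].

The fate of this theorem under noise depends on where the noise enters. With the aggregate shocks of Fudenberg and Harris [3], it holds if the shocks are mild [4], [5]. Mertikopoulos and Moustakas [6], [7] showed that, for exponential learning with perturbed payoffs, it holds at every noise level. Extinction results have since been obtained for general regularized learning [8], for imitation based on cumulative payoffs [9], and for "domination-avoiding" learners [10]. Cauvin, Legacci and Mertikopoulos [11] proved that noisy regularized learning can converge only to pure equilibria, and that a face is locally stable and attracting exactly when it is closed under better replies.

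These global extinction results stop at strict dominance, and a footnote in [6] observes that the proof fails for weak dominance. The restriction matters in games with sequential moves, where a mistake at an unreached node costs nothing. The noiseless replicator dynamics can preserve such mistakes forever [12], [13], although special payoff structures rule this out [14]. More is known for other dynamics. The higher order dynamics of [15], started at rest, perform the procedure of Dekel and Fudenberg [16], namely one round of weak dominance followed by iterated strict dominance. Random drift among tied strategies drives selection in population models with rare mutations [17], [18], and tie-breaking by noise for a single regularized learner is studied in [19].

In this paper we keep the learning rule of [6] and use the noise to break ties. We show that *at every positive noise level, the only strategies that can survive lie in the best-reply closure of the Dekel–Fudenberg set, and this reduction can be iterated.* The resulting set always lies within the set of iteratively strictly undominated strategies. The two coincide for generic payoff tables, but in games with ties the former can be a single profile while the latter is the whole game. The closure cannot be omitted, and a second consecutive round of weak dominance cannot be added. However, noise that grows almost fast enough to destroy the theorem of [6] performs arbitrarily many such rounds, and we locate all the thresholds exactly.

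*Outline:* Section II presents an example that later yields the two main converses. Section III defines the elimination procedure and recalls the theorem of [6]. Section IV shows that the noise keeps any prescribed direction for long stretches of time. The extinction theorems are proved in Section V and their converses in Section VI.

*Notation and Conventions:* The index $i$ refers to players and $\alpha,\beta$ to pure strategies. We write $\Delta(S)$ for the probability measures on a finite set $S$, $e_\alpha$ for the unit mass at $\alpha$, and $|\cdot|$ for the Euclidean norm. Symmetric matrices are compared in the semidefinite order $\preceq$.

## II. Protocol Adoption: a Motivating Example

A wireless user may adopt a new protocol ($a=1$) or not ($a=0$), and an access point may enable it ($b=1$) or not ($b=0$). Adoption gains one unit if the protocol is enabled and loses one otherwise. Each of $m\ge0$ neighbors may also run a legacy mode ($c_j=1$), which costs one unit if the protocol is enabled. All players receive

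$$u=a(2b-1)-b\sum\nolimits_{j=1}^m c_j. \tag{1}$$

Call this game $\mathfrak E_m$. It has no strictly dominated strategy. Weak dominance removes $c_j=1$ and then $b=0$, after which strict dominance removes $a=0$. What remains is the strict equilibrium $(1,1,0,\dots,0)$.

Let $x,y,z_j$ be the probabilities of $a=1$, $b=1$, $c_j=1$, and let $Z_a,Z_b,Z_j$ be their log-odds. Exponential learning with independent noises $W_a,W_b,W_j$ reads

$$dZ_a=(2y-1)\,dt+dW_a,\quad dZ_b=\Big(2x-\sum\nolimits_j z_j\Big)dt+dW_b,\quad dZ_j=-y\,dt+dW_j. \tag{2}$$

The intuition is as follows. Take $m=0$ and let $x,y$ be small. Without noise, the user gives up so quickly that the access point never learns to enable the protocol. With noise, $Z_b$ behaves like a Brownian motion, and one of its positive excursions eventually lasts long enough to win the user back.

When $m\ge1$, the same mechanism keeps reviving the legacy modes. This gives $b=1$ a deficit that ordinary fluctuations cannot repay. We will prove that noise of constant intensity solves $\mathfrak E_0$ but not $\mathfrak E_1$, while suitably growing noise solves every $\mathfrak E_m$.

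## III. Preliminaries

### A. Dominance and Closed Blocks

Consider a finite game with pure strategy sets $\mathcal S_i$ and multilinear payoffs $u_i$. Put $\mathcal S=\prod_i\mathcal S_i$, $d=\sum_i|\mathcal S_i|$ and $u_{i\alpha}(x)=u_i(x_{-i};\alpha)$. Let $\Lambda>0$ bound the difference between any two payoffs of the same player.

A *block* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\mathcal S_i$. A strategy $q\in\Delta(\mathcal S_i)$ *dominates $\alpha$ on $B$ with margin $\delta\ge0$* if

$$u_i(a_{-i};q)-u_i(a_{-i};\alpha)\ge\delta\qquad\text{for all }a_{-i}\in B_{-i}.$$

For blocks $B'\subseteq B$, we call $B\to B'$ a *round* with margin $\delta$ if each $\alpha\in B_i\setminus B'_i$ is dominated on $B$ with margin $\delta$ by some $q\in\Delta(B'_i)$. The round is *strict* if $\delta>0$.

Deleting all weakly (strictly) dominated strategies of the game restricted to $B$ is a round (a strict round) in this sense. Indeed, among the strategies in $\Delta(B_i)$ that do at least as well as a given one on $B_{-i}$, a maximizer of the total payoff over $B_{-i}$ uses no dominated strategy.

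A block $C$ is *closed* if each $C_i$ contains all pure best replies to all beliefs in $\Delta(C_{-i})$. These are the curb sets of Basu and Weibull [20], with correlated beliefs allowed. By the minimax theorem, every strategy outside a closed block is dominated on it with positive margin. A single profile is closed exactly when it is a strict equilibrium. Nonempty intersections of closed blocks are closed, so each block $D$ lies in a smallest closed block $\operatorname{cl}D$.

*Definition 1:* Let $k\in\{0,1,\dots,\infty\}$. A *$k$-reduction* of a block $C$ is the last block of a finite chain of rounds $C=B^0\to\dots\to B^r$ in which all rounds after the $k$-th are strict. The *$k$-attainable* blocks are generated from $\mathcal S$ by repeatedly passing from a block to the closure of one of its $k$-reductions. Their intersection is denoted by $\mathcal R^k$.

Clearly $\mathcal R^0\supseteq\mathcal R^1\supseteq\dots\supseteq\mathcal R^\infty$. A strict round preserves closedness, so $\mathcal R^0$ is the outcome of iterated strict dominance. The Dekel–Fudenberg set is a $1$-reduction of $\mathcal S$, so its closure contains $\mathcal R^1$. That every $\mathcal R^k$ is nonempty will follow from Theorem 3, since a player's strategies cannot all vanish.

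### B. Exponential Learning with Perturbed Payoffs

Starting from deterministic scores $U(0)\in\mathbb R^d$, the players follow

$$U_{i\alpha}(t)=U_{i\alpha}(0)+\int_0^tu_{i\alpha}(X(s))\,ds+M_{i\alpha}(t),\qquad X_{i\alpha}=\frac{e^{U_{i\alpha}}}{\sum_\beta e^{U_{i\beta}}}, \tag{3}$$

where $M$ is a continuous martingale with $M(0)=0$. A strategy $q\in\Delta(\mathcal S_i)$ *becomes extinct* if $V_q(t):=\prod_\alpha X_{i\alpha}(t)^{q_\alpha}\to0$. For a pure strategy $\alpha$, this means $X_{i\alpha}(t)\to0$. The result we strengthen is the following.

*Theorem 1 (Mertikopoulos and Moustakas [6], [7]):* Let $dM_{i\alpha}=\eta_{i\alpha}(X)\,dW_{i\alpha}$, with bounded coefficients and independent Brownian motions. Then every iteratively strictly dominated strategy becomes extinct almost surely.

## IV. The Fluctuations of the Noise

We assume that $M$ has quadratic covariation $d[M]=\Sigma(t)\,dt$, where the adapted process $\Sigma$ satisfies

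$$\kappa\,\eta^2(t)I\preceq\Sigma(t)\preceq\eta^2(t)I. \tag{4}$$

Here $\kappa\in(0,1]$, and the *intensity* $\eta$ is a deterministic, continuous, positive function. The model of Theorem 1 with continuous nonvanishing coefficients satisfies (4) with constant $\eta$. Correlated and history-dependent shocks are also allowed.

Define the accumulated variance and the noise-to-signal ratio by

$$A(t)=\int_0^t\eta^2(s)\,ds,\qquad\rho(t)=\sqrt{A(t)}\,/\,t.$$

*Throughout, we assume that $\rho$ is nonincreasing for large $t$.* Three conditions will matter:

- **(N0)** $\rho^2(t)\log\log t\to0$.
- **(N1)** $A(t)\to\infty$.
- **(N∞)** $\limsup_{t\to\infty}\rho(t)(\log t)^\gamma=\infty$ for every $\gamma>0$.

Condition (N∞) implies (N1). Every constant intensity satisfies (N0) and (N1), but not (N∞).

*Lemma 1:* Under (N0), $M(t)/t\to0$ almost surely. If $\eta$ is constant and $\varepsilon>0$, then $\mathbb P(\|M(t)\|_\infty>\varepsilon t\text{ for some }t\ge T)$ is exponentially small in $T$.

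*Proof:* The exponential martingale inequality [21] gives

$$\mathbb P\Big(\sup\nolimits_{s\le t}\|M(s)\|_\infty\ge\varepsilon t/2\Big)\le2d\exp\big(-\varepsilon^2/(8\rho^2(t))\big).$$

For the first claim, apply the Borel–Cantelli lemma along $t=2^n$. For the second, sum over $t=2^nT$, $n\ge1$. ∎

Now assume (N1), and pass to a logarithmic clock:

$$t_s=A^{-1}(e^s),\qquad Y(s)=e^{-s/2}M(t_s).$$

Then $dY=-\frac12Y\,ds+d\xi$, where $\xi$ is a martingale whose covariation density $\Gamma$ satisfies $\kappa I\preceq\Gamma\preceq I$. Fix $\theta\in\mathbb R^d$. We call $[s,s+\ell]$ a *run* of length $\ell$ if $|Y-\theta|\le1/4$ throughout it, and we call $[T,T']=[t_s,t_{s+\ell}]$ the corresponding *window*.

The next lemma combines a standard barrier argument for the support of an elliptic diffusion (cf. [22]) with a count of long runs in the spirit of Erdős and Rényi [23].

*Lemma 2:* There is $\lambda=\lambda(d,\kappa,\theta)>0$ such that, for all integers $1\le\ell\le n$,

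$$\mathbb P\big([n,3n]\text{ contains no run of length }\ell\big)\le e^{-n}+\exp(-ne^{-\lambda\ell}). \tag{5}$$

*Proof:* We first show that $Y$ is often of moderate size. Put $\zeta_0=Y(0)$ and

$$\zeta_j=Y(j)-e^{-1/2}Y(j-1)=e^{-j/2}\big(M(t_j)-M(t_{j-1})\big),\qquad j\ge1.$$

Each $\zeta_j$ is a martingale increment with quadratic covariation at most $I$. Hence the conditional expectation of $e^{\langle w,\zeta_j\rangle}$ given the past is at most $e^{|w|^2/2}$. Summing over $w\in\{\pm1\}^d$, that of $e^{|\zeta_j|}$ is at most $2^de^{d/2}\le e^{2d}$. Moreover,

$$\sum\nolimits_{0\le j<2n}|Y(j)|\le3\sum\nolimits_{0\le j<2n}|\zeta_j|.$$

Call an integer $j$ *good* if $|Y(j)|\le R:=6(4d+1)$. If at most half of the integers in $[n,2n)$ are good, then $\sum_{j<2n}|\zeta_j|\ge(4d+1)n$. By Markov's inequality, this has probability at most $e^{-n}$.

Next, condition on the past at a good integer $j$. Let $\psi$ move linearly from $Y(j)$ to $\theta$ during $[j,j+1]$ and stay at $\theta$ afterwards. Put $J=Y-\psi$ and $h=\frac1{16}-|J|^2$, and let $\sigma$ be the first zero of $h$ after $j$. Up to time $\sigma$, the drift $v$ of $J$ satisfies $|v|\le L:=2(R+|\theta|)+1$. By Itô's formula, the drift of $h^2$ is

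$$-4h\langle J,v\rangle-2h\operatorname{tr}\Gamma+4\langle J,\Gamma J\rangle\ \ge\ \frac\kappa4-(L+2d+4)h\ \ge\ -\mu h^2,$$

where $\mu=(L+2d+4)^2/\kappa$. Thus $e^{\mu(s-j)}h^2(s)$, stopped at $\sigma$, is a submartingale. Since $h^2$ starts at its maximum and vanishes at $\sigma$, the conditional probability that $\sigma>j+1+\ell$ is at least $e^{-\mu(\ell+1)}$. On that event $[j+1,j+1+\ell]$ is a run.

Make such an attempt at the first good integer $j\ge n$. Make each later attempt at the first good integer at least $\ell+1$ after the previous one, so that the previous outcome is already known. If more than half of the integers in $[n,2n)$ are good, at least $n/(2\ell+2)$ attempts start before $2n$, and these end by $3n$. The probability that the first $\lceil n/(2\ell+2)\rceil$ attempts all take place and fail is at most

$$\exp\big(-ne^{-\mu(\ell+1)}/(2\ell+2)\big).$$

This gives (5) with $\lambda=2\mu+2$. ∎

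For $\ell=\lfloor(\log n)/(2\lambda)\rfloor$, the bound (5) is summable in $n$. Also, since $\rho$ is eventually nonincreasing, late windows satisfy $T'/T\ge\sqrt{A(T')/A(T)}=e^{\ell/2}$. Hence, almost surely, for every large $n$ there is a window with

$$[T,T']\subseteq[t_n,t_{3n}],\qquad T'/T\ge\tfrac12\,n^{1/(4\lambda)}. \tag{6}$$

## V. The Emergence of Caution

We measure the cumulative play outside a block $B$ by

$$E_B(t)=\int_0^t\sum\nolimits_i\sum\nolimits_{\alpha\notin B_i}X_{i\alpha}(s)\,ds.$$

Suppose that $q$ dominates $\alpha$ on $B$ with margin $\delta$, so that $0\le\delta\le\Lambda$. The opponents of $i$ play outside $B_{-i}$ with probability at most $E_B'(t)$. The payoff advantage of $q$ over $\alpha$ at time $t$ is therefore at least $\delta-2\Lambda E_B'(t)$. By (3),

$$-\log X_{i\alpha}(t)\ \ge\ \langle q-e_\alpha,U_i(t)\rangle\ \ge\ \delta t-2\Lambda E_B(t)+\langle q-e_\alpha,U_i(0)+M_i(t)\rangle. \tag{7}$$

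This is the comparison of scores that underlies [1], [4] and [6]. Its first consequence is that closed blocks absorb the process, as they do in best-reply learning [24].

*Lemma 3:* Let $C$ be closed, let $\delta>0$ be a margin with which all outside strategies are dominated on $C$, and put $\varepsilon=\delta/(16\Lambda)$. Suppose that, for some $T>0$,

$$E_C(T)\le\varepsilon T,\qquad de^{-\delta T/2}\le\varepsilon,\qquad\|U(0)+M(t)\|_\infty\le\delta t/8\ \text{ for all }t\ge T.$$

Then $X_{i\alpha}(t)\le e^{-\delta t/2}$ for all $i$, all $\alpha\notin C_i$ and all $t\ge T$.

*Proof:* Let $T^*$ be the first time $t\ge T$ at which $E_C(t)=2\varepsilon t$. On $[T,T^*)$, (7) gives $-\log X_{i\alpha}(t)\ge\delta t-\delta t/4-\delta t/4$. Hence $E_C'(t)\le\varepsilon$ and $E_C(t)\le\varepsilon t$ on this interval, which forces $T^*=\infty$. ∎

To reach such a block, we use a single direction of the noise that favors a whole order of elimination. Fix a chain $B^0\to\dots\to B^r$ with margins $\delta_1,\dots,\delta_r$. Let $\theta_{i\alpha}=j$ if $\alpha$ is deleted in round $j$, let $\theta_{i\alpha}=r+1$ if $\alpha\in B_i^r$, and let $\theta_{i\alpha}=0$ if $\alpha\notin B^0_i$.

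*Lemma 4:* Let $[T,T']$ be a window for this $\theta$, with $T\ge1$ and $\sqrt{A(T)}\ge8\|U(0)\|_\infty$. Put $F_j=T+E_{B^j}(T')$ and $K=2d(1+\Lambda)$. Then

$$F_1\le(1+d)F_0+dT'\exp\Big(2\Lambda E_{B^0}(T')-\tfrac14\sqrt{A(T)}\Big). \tag{8}$$

Moreover, if $\nu>0$ and $\delta_jt+\frac14\sqrt{A(t)}\ge\nu t$ on $[T,T']$, then

$$F_j\le K(1+1/\nu)F_{j-1}. \tag{9}$$

*Proof:* Let $\alpha$ be deleted in round $j$, with dominating strategy $q\in\Delta(B_i^j)$. Then $\langle q-e_\alpha,\theta_i\rangle\ge1$ and $\|q-e_\alpha\|_1=2$. On the window we have $\|M/\sqrt A-\theta\|_\infty\le1/4$, so the last term of (7) is at least $\frac12\sqrt{A(t)}-2\|U(0)\|_\infty\ge\frac14\sqrt{A(t)}$. Consequently,

$$X_{i\alpha}(t)\le\exp\Big(2\Lambda E_{B^{j-1}}(T')-\delta_jt-\tfrac14\sqrt{A(t)}\Big),\qquad t\in[T,T'].$$

Now $F_j\le(1+d)F_{j-1}+\sum\int_T^{T'}X_{i\alpha}\,dt$, where the sum runs over the at most $d$ strategies deleted in round $j$. This gives (8). For (9), use $\int_0^\infty\min\{1,e^{c-\nu t}\}\,dt=(1+c)/\nu$ with $c=2\Lambda F_{j-1}$, and recall that $F_{j-1}\ge1$. ∎

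We can now prove our first main result. It applies in particular to every constant intensity.

*Theorem 2:* Assume (N0) and (N1). In every game and from all initial scores, the following hold almost surely.

1. Every pure strategy outside $\mathcal R^1$ becomes extinct, exponentially fast.
2. Every mixed strategy of player $i$ that is strictly dominated against $\mathcal R^1_{-i}$ becomes extinct.
3. If $D$ is a $1$-reduction of a $1$-attainable block, then $\liminf_{t\to\infty}E_D(t)/t=0$.

*Proof:* We argue by induction on the construction of attainable blocks. Suppose that the strategies outside $C$ vanish exponentially fast almost surely, which is vacuous for $C=\mathcal S$. Then $E_C(\infty)<\infty$. Let $C=B^0\to\dots\to B^r=D$ be a $1$-reduction, and let $n\to\infty$ along the windows (6).

For large $n$ we have $F_0\le2T$, so $F_0/T'\to0$. Since $A(T)\to\infty$, (8) gives $F_1/T'\to0$. All later rounds are strict, so (9) with $\nu=\delta_j$ gives $F_r/T'\to0$. Therefore

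$$E_{\operatorname{cl}D}(T')/T'\le E_D(T')/T'\to0.$$

By Lemma 1, the hypotheses of Lemma 3 hold for $\operatorname{cl}D$ at time $T'$ once $n$ is large. The strategies outside $\operatorname{cl}D$ thus vanish exponentially fast. There are finitely many blocks, so claims 1 and 3 follow.

Finally, let $q'$ strictly dominate $q$ against $\mathcal R^1_{-i}$. Then

$$\log V_q\le\log V_q-\log V_{q'}=\langle q-q',U_i\rangle,$$

and the right side tends to $-\infty$ by claim 1 and Lemma 1. ∎

Claim 3 involves no closure. It says that the fraction of past play spent in the Dekel–Fudenberg set has upper limit $1$. The next result shows that extinction does require the closure.

*Corollary 2.1:* Let $\eta$ be constant, and suppose that a single profile $a^*$ is a $1$-reduction of a $1$-attainable block. Then $\mathbb P(X(t)\to a^*)$ equals $1$ if $a^*$ is a strict equilibrium, and $0$ otherwise.

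*Proof:* A strict equilibrium is closed, so the first case follows from Theorem 2. For the second, define, for $\alpha\ne a_i^*$,

$$Z_{i\alpha}=U_{ia_i^*}-U_{i\alpha},\qquad g_{i\alpha}=u_i(a^*)-u_{i\alpha}(a^*).$$

The set $\mathcal I$ of these pairs $(i,\alpha)$ with $g_{i\alpha}\le0$ is nonempty. Put $\Psi=-\log\sum_{\mathcal I}e^{-Z_{i\alpha}}$, and let $w$ be the sum of $e^{-Z_{i\alpha}}$ over the remaining pairs. Since $X_{i\alpha}\le e^{-Z_{i\alpha}}$, the drift of $Z_{i\alpha}$ is at most $g_{i\alpha}+2\Lambda(e^{-\Psi}+w)$.

As a function of $Z$, $\Psi$ is concave and its gradient is a probability vector on $\mathcal I$. Hence $\Psi$ has drift at most $2\Lambda(e^{-\Psi}+w)$ and quadratic variation density at least $\kappa\eta^2/d$. For a large constant $L\ge1$, whenever $\Psi\ge L$ the drift of $\sqrt\Psi$ is at most

$$\Lambda(e^{-\Psi}+w)\Psi^{-1/2}-\frac{\kappa\eta^2}{8d}\Psi^{-3/2}\le\Lambda w.$$

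For each integer $n$, on the event $\Psi(n)>L$, start $\sqrt{\Psi(t)}-\Lambda\int_n^tw$ at time $n$ and stop it when $\Psi=L$ or $\int_n^tw=1$. This is a local supermartingale bounded below, so it has a finite limit almost surely.

On the event $X(t)\to a^*$, however, $\Psi\to\infty$. Also $Z_{i\alpha}(t)/t\to g_{i\alpha}$, so $w$ is integrable. For large $n$ the process is then never stopped and tends to infinity. The event must therefore be null. ∎

For an application, take the ultimatum game with a pie of size $n+1$. The proposer offers $j\in\{1,\dots,n\}$, and the responder chooses the smallest offer in $\{1,\dots,n\}$ that she will accept. Acceptance pays $(n+1-j,j)$ and rejection pays nothing. Every pair $(j,j)$ is an equilibrium, so Theorem 1 eliminates no pure strategy. On the other hand, the threshold $1$ is weakly dominant, the offer $1$ is the unique best reply to it, and $(1,1)$ is strict. Play therefore converges almost surely to the subgame perfect equilibrium.

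Our second main result rests on one further observation: during a window, *every* round acts as a strict round with margin $\rho(T')/4$.

*Theorem 3:* Assume (N0) and (N∞). Then the conclusions of Theorem 2 hold with $\mathcal R^\infty$, $\infty$-reductions and $\infty$-attainable blocks.

*Proof:* We repeat the induction with an arbitrary chain of length $r\ge1$. It suffices to show that $F_r/T'\to0$ along a subsequence of the windows (6). For large $n$, the monotonicity of $\rho$ lets us apply (9) to every round with $\nu=\rho(t_{3n})/4\le1$. Since $F_0\le2T$,

$$F_r/T'=O\big(\rho(t_{3n})^{-r}\,n^{-1/(4\lambda)}\big).$$

Let $\gamma=1/(8\lambda r)$. By (N∞), there are arbitrarily large $t$ with $\rho(t)\ge(\log t)^{-\gamma}$, and hence $A(t)\ge t$. For $n=\lfloor\frac13\log A(t)\rfloor$ we have $t_{3n}\le t$ and $\log t\le3n+3$, so $\rho(t_{3n})\ge(3n+3)^{-\gamma}$. Along these $n$, $F_r/T'=O(n^{-1/(8\lambda)})$. ∎

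*Remark:* For claims 1 and 3, the logit rule enters only through the bound $X_{i\alpha}\le\phi(\langle q-e_\alpha,U_i\rangle)$ with $\phi(z)=\min\{1,e^{-z}\}$. The same proofs work for any nonincreasing $\phi\le1$ with $\int_0^\infty\phi<\infty$, with a different $K$ and the extinction rate $\phi(\delta t/2)$. This covers the separable regularizers $\sum_\alpha f(x_\alpha)$ of [8] at constant learning rates. Indeed, the first-order conditions let us take for $\phi(z)$ the length of $\{x\in(0,1]:f'(1)-f'(x)\ge z\}$, and then $\int_0^\infty\phi=f'(1)-f(1)+f(0)$.

We close this section with the time scale of elimination.

*Proposition 1:* Let $\eta$ be constant. There are $\delta_*,p>0$, depending only on the game and $\kappa$, such that the last time $\tau$ at which some strategy outside $\mathcal R^1$ has $X_{i\alpha}(t)>e^{-\delta_*t}$ satisfies $\mathbb P(\tau>t)=O(t^{-p})$.

*Proof:* For a closed block $C$, let $\tau_C$ be the supremum of the times at which the exponential bound of Lemma 3 fails, with $\sup\emptyset=0$. It suffices to pass a polynomial tail bound from $\tau_C$ to $\tau_{\operatorname{cl}D}$, where $D$ is a $1$-reduction of $C$. Take $\delta,\varepsilon$ as in Lemma 3 for $\operatorname{cl}D$, and fix an integer $\ell\ge1$ with

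$$(2d+3)\,e^{-\ell}\prod\nolimits_{j=2}^rK(1+1/\delta_j)\le\varepsilon.$$

By the induction hypothesis and Lemmas 1 and 2, the following hold outside an event of probability $O(e^{-cn})$, where $c>0$ depends only on the game and $\kappa$:

- $\tau_C\le e^{n/4}$;
- $[n,3n]$ contains a run of length $\ell$;
- $\|U(0)+M(t)\|_\infty\le\delta t/8$ for all $t\ge t_n=e^n/\eta^2$.

Then $E_C(\infty)=O(e^{n/4})$, while the window has $\sqrt{A(T)}\ge e^{n/2}$ and $T'=e^\ell T$. For large $n$ we get $F_0\le2T$, then $F_1\le(2d+3)T$ from (8), and then $F_r\le\varepsilon T'$ from (9). Lemma 3 gives $\tau_{\operatorname{cl}D}\le T'\le e^{3n}/\eta^2$. Hence $\mathbb P(\tau_{\operatorname{cl}D}>t)=O(t^{-c/3})$. ∎

## VI. The Limits of Caution

Say that an intensity $\eta$ *enforces* $\mathcal R^k$ if all pure strategies outside $\mathcal R^k$ become extinct almost surely, for every game, all initial scores, and every noise satisfying (4) for some $\kappa>0$.

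*Theorem 4:* Let $\eta$ be an intensity for which $\rho$ is eventually nonincreasing.

- **(a)** It enforces $\mathcal R^0$ if and only if (N0) holds.
- **(b)** It enforces $\mathcal R^1$ if and only if (N0) and (N1) hold.
- **(c)** For each $2\le k\le\infty$, it enforces $\mathcal R^k$ if and only if (N0) and (N∞) hold.

Part (a) is the argument of [6] combined with the classical Gaussian strong law, and we include it for completeness.

*Proof:* Sufficiency in (a) follows from (7) and Lemma 1 by induction on the strict rounds, and does not use the lower bound in (4). Sufficiency in (b) and (c) is given by Theorems 2 and 3.

For necessity, note that enforcing $\mathcal R^k$ implies enforcing $\mathcal R^j$ for $j\le k$. We use games with two strategies per player and Gaussian noise with $\Sigma=\frac12\eta^2I$. The noise terms $W$ in the players' log-odds are then independent standard Brownian motions run at the clock $A(t)$. Under (N1), each $Y(s)=e^{-s/2}W(t_s)$ is a stationary Ornstein–Uhlenbeck process.

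*Necessity of (N0).* Consider one player whose two payoffs differ by $\delta$. Enforcing $\mathcal R^0$ requires $\delta t+W(t)\to\infty$ almost surely for every $\delta>0$. By symmetry, $W(t)/t\to0$ almost surely.

If (N0) fails, there are $c>0$ and arbitrarily large $t$ with $\rho^2(t)\ge c/\log\log t$. Then (N1) holds, and $s=\log A(t)\ge\log t$ for large such $t$. Thus $\rho^2(t_j)\ge c/\log s$ for $s/2\le j\le s$. Since $Y(j)=W(t_j)/(t_j\rho(t_j))$, we obtain

$$\max\nolimits_{s/2\le j\le s}|Y(j)|=o(\sqrt{\log s})$$

almost surely along these $s$. But for integer $j$ the variables $Y(j)-e^{-1/2}Y(j-1)$ are i.i.d. nondegenerate Gaussians. Their maximum over this range is of exact order $\sqrt{\log s}$ in probability, a contradiction.

*Necessity of (N1).* In $\mathfrak E_0$, the strategy $a=0$ lies outside $\mathcal R^1$. Start (2) from $Z_a(0),Z_b(0)\le-5$. For $t\le\infty$, let $\Omega_t$ be the event that $W_a(s)\le1+s/4$ for all $s$ and $W_b(s)\le1$ for all $s\le t$.

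On $\Omega_t$, as long as $s\le t$ and $\int_0^sx\le1$, we have $Z_b\le-2$ and hence $y<1/4$. It follows that

$$x(s)\le e^{Z_a(s)}\le e^{-4-s/4}. \tag{10}$$

Since $4e^{-4}<1$, the integral cannot reach $1$, so (10) holds for all $s\le t$. If $A(\infty)<\infty$, then $\Omega_\infty$ has positive probability, and on it the weight of $a=0$ tends to $1$. The same computation applies when there is no noise at all.

*Necessity of (N∞).* Assume that (N0) and (N1) hold and (N∞) fails. Then $\rho(t)\le(\log t)^{-\gamma}$ for some $\gamma>0$ and all large $t$. In $\mathfrak E_m$, the strategy $a=0$ lies outside $\mathcal R^2$. We show that it can survive if $m$ is large.

Let $H(t)$ be the Lebesgue measure of $\{s\le t:\max_{1\le j\le m}W_j(s)\ge0\}$. We first prove a lower bound of Chung–Erdős type [25] for $H$. Apply Lemma 2 to $W_j$ with $d=\kappa=\theta=\ell=1$. By stationarity, for each integer $n'\ge1$, a given interval of length $2n'$ contains a unit interval on which $Y_j>0$, except with probability at most $2e^{-cn'}$. Here $c>0$ is an absolute constant.

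Take $n'=\lfloor\frac\gamma2\log n\rfloor$ and $m>2/(c\gamma)$. The probability that all $m$ processes fail on $[n-2n',n]$ is $O(n^{-cm\gamma/2})$, which is summable. So, almost surely, for all large $n$ there is $s\in[n-\gamma\log n,\,n-1]$ with $H(t_n)\ge t_{s+1}-t_s$.

For large $s$, the monotonicity of $\rho$ gives $t_{s+1}\ge e^{1/2}t_s$. Also $t_s=e^{s/2}/\rho(t_s)\ge e^{s/2}$, and hence $t_s\ge e^{s/2}(\log t_s)^\gamma\ge e^{s/2}(s/2)^\gamma$. Therefore

$$H(t_n)\ge c'e^{n/2}n^{\gamma/2}$$

for some $c'>0$ and all large $n$. By the law of the iterated logarithm, $|W_b|+|W_1|=O(e^{n/2}\sqrt{\log n})$ on $[t_n,t_{n+1}]$. Thus $|W_b|+|W_1|=o(H)$ almost surely. Together with Lemma 1, this yields a constant $L$ such that, with probability at least $1/2$,

$$|W_b(t)|+|W_1(t)|\le L+H(t)/8\quad\text{and}\quad W_a(t)\le L+t/2\qquad\text{for all }t\ge0. \tag{11}$$

This event depends only on the noise.

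Start (2) from $Z_j(0)=0$ and $Z_a(0)=Z_b(0)=-L-5$, and work on the event (11). Let $\sigma$ be the first time at which $\int_0^t(x+y)=1$. Before $\sigma$ we have $Z_j\ge W_j-1$, so $z_j\ge\frac14\min\{1,e^{W_j}\}$. The function $G(t)=\int_0^t\sum_jz_j$ therefore satisfies

$$G\ge H/4,\qquad G'\ge\tfrac14e^{-|W_1|}.$$

Using (2) and (11), we obtain, for $t<\sigma$,

$$x\le e^{-L-3-t+W_a}\le e^{-3-t/2},\qquad y\le e^{-L-3-G+W_b}\le4G'e^{-3-G/2}.$$

Hence $\int_0^\sigma(x+y)\le10e^{-3}<1$, which forces $\sigma=\infty$. So, with probability at least $1/2$, $x(t)\to0$ and the strategy $a=0$ takes over. ∎

The theorem gives the following classification.

| $\eta^2(t)$ for large $t$ | Largest $k$ for which $\mathcal R^k$ is enforced |
|---|---|
| $t^{b}$ with $b<-1$ | $0$ |
| $t^{b}$ with $-1\le b<1$, or $t/(\log t)^{b}$ with $b>0$ | $1$ |
| $t/(\log\log t)^{b}$ with $b>1$ | $\infty$ |
| $t/(\log\log t)^{b}$ with $0<b\le1$ | none |

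The proof has two further consequences for constant $\eta$. First, $\gamma$ can then be taken arbitrarily large, so two weak rounds already fail in the three-player game $\mathfrak E_1$. Second, independence and the reflection principle give $\mathbb P(\Omega_t)\ge ct^{-1/2}$ for some $c>0$ and all large $t$. By (10), the time $\tau$ of Proposition 1 then satisfies $\mathbb P(\tau\ge t)\ge ct^{-1/2}$ in $\mathfrak E_0$, from the initial scores used there. The polynomial form of that bound is thus unavoidable, and the mean elimination time can be infinite.

## VII. Conclusions and Future Work

Nondegenerate payoff noise makes exponential learning discard strategies that the noiseless dynamics can keep forever. At any constant intensity it performs one round of weak dominance before iterated strict dominance, up to closure under best replies, and it can repeat this cycle. Any intensity in our class that performs two consecutive weak rounds in all games performs arbitrarily many. The price is a waiting time with a heavy tail, after which extinction is exponentially fast.

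Two questions remain open here. The first is the optimal exponent $p$ in Proposition 1 for a given game. The second is whether constant noise performs further weak rounds in restricted classes, such as perfect information games with generic payoffs. Our counterexamples use simultaneous moves and do not settle that case.
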